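# Worst-Case Error of Nonparametric Uncertainty Quantification in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how often a Nadaraya–Watson classifier can be confidently wrong when nothing is assumed about the data distribution. The answer is essentially the label variance divided by the kernel density, the ratio behind the epistemic uncertainty of the NUQ method. NUQ obtains this ratio as an asymptotic variance, with the bias neglected. We show that, after a rescaling and a finite-sample correction, it equals the worst-case probability of error up to absolute constants, with the bias included. The upper bound holds in every dimension and allows the bandwidth to depend on the data. A matching lower bound holds for the Gaussian kernel in dimension $d\ge 2\log^2N$, where $N$ is the sample size. We also characterize the radial kernels that admit such a bound.

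## 1 Introduction

A classifier that may abstain needs a score that is rarely small when the prediction is wrong. Nonparametric Uncertainty Quantification (NUQ), due to Kotelevskii et al. [1], builds such scores from a kernel classifier on the embeddings of a neural network. Its *aleatoric* uncertainty is the share of kernel weight outside the winning class. Its *epistemic* uncertainty is a multiple of $\sqrt{\hat\sigma^2/\hat p}$, where $\hat\sigma^2$ estimates the label variance and $\hat p$ the density.

The theory in [1] needs smooth class probabilities and a bandwidth with $h\to0$ and $Nh^d\to\infty$. The method is used with $d$ in the thousands and a cross-validated bandwidth, where the bias need not be small. We ask whether the ratio $\hat\sigma^2/\hat p$ guarantees anything in that regime.

A toy example shows both the danger and the answer. In $\mathbb R^{2048}$, put one class at the origin and an equally likely class on a sphere whose radius is about three bandwidths. With a million training points, the classifier misclassifies almost the entire sphere while reporting total uncertainty at most $0.034$ (Section 6.1). Yet $\hat\sigma^2/\hat p$, multiplied by the average density, is about $1/2$ there. This is the probability of error. We prove that examples of this kind are the worst case.

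Our **contributions** are as follows.

1. We bound the probability of a confident error for every distribution, dimension and number of classes, uniformly in the bandwidth (Theorem 4.1).
2. We prove a matching lower bound and find the sharp asymptotic constant (Theorem 4.2). It follows that thresholding the corrected NUQ ratio is optimal, up to a constant factor in the level, among monotone rejection rules (Theorem 4.3 and Corollary 4.4).
3. We show that a radial kernel admits such a bound exactly when it is approximately log-convex in the squared distance (Theorem 4.5).

## 2 Confident Errors of the Kernel Classifier

### 2.1 Classification Setup

Let $(X_1,Y_1),\dots,(X_N,Y_N),(X,Y)$ be i.i.d. in $\mathbb R^d\times\mathcal C$, where $\mathcal C$ is a finite set of at least two labels. For a kernel with $0\le K\le K(0)=1$, put $K_h(z)=K(z/h)$ and

$$\hat p(x)=\frac1N\sum_{i=1}^N K_h(x-X_i),\qquad \hat\eta_c(x)=\frac{1}{N\hat p(x)}\sum_{i:\,Y_i=c}K_h(x-X_i).$$

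Thus $\hat p$ is the kernel density estimate without its normalizing constant. The classifier is $\hat g=\arg\max_c\hat\eta_c$, with ties broken by a fixed order of labels. The NUQ quantities are

$$\hat U_a=1-\max_c\hat\eta_c,\qquad \hat\sigma^2=\max_c\hat\eta_c(1-\hat\eta_c)=\hat U_a(1-\hat U_a),\qquad \hat U_e=2\sqrt{\frac2\pi\cdot\frac{c_K\hat\sigma^2}{N\hat p}},$$

where $c_K=\int K^2/\int K\le1$. The total uncertainty is $\hat U_t=\hat U_a+\hat U_e$.

**Assumption 2.1.** The kernel is a Gaussian mixture: $K(z)=\mathbb E\exp(-\|Az\|^2/2)$ for a random $d\times d$ matrix $A$.

All three kernels of [1] satisfy this assumption. Apart from the Gaussian, they are products over coordinates of $1/\cosh t$ or of $1/\cosh^2(t/2)$. With $c_j=4/(\pi^2(2j-1)^2)$ and independent standard exponentials $\xi_j$,

$$\frac1{\cosh t}=\prod_{j\ge1}\frac1{1+c_jt^2}=\mathbb E\exp\Big(-t^2\sum_jc_j\xi_j\Big),$$

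and products of Gaussian mixtures are Gaussian mixtures.

### 2.2 The Worst-Case Score

We study the event of a *confident error*,

$$\mathcal E_h(u,s)=\{\hat g(X)\ne Y,\ \hat U_a(X)\le u,\ \hat p(X)\ge s\}.$$

Probabilities are taken over both the training sample and the test pair. The natural unit of density is

$$\rho(h)=\mathbb E\,\hat p(X)+1/N .$$

For $\rho>0$ define

$$T_\rho(u,s)=\frac{\rho}{s}\left(u+\frac1{N\max\{s,\rho\}}\right),\qquad \hat T(x)=T_\rho\big(\hat U_a(x),\hat p(x)\big).\tag{1}$$

If $\hat U_a\le1/2$, as always with two classes, then $\hat\sigma^2\le\hat U_a\le2\hat\sigma^2$. So $\hat T$ is, within a factor of two, the NUQ ratio with the density measured in units of $\rho$ and a floor added to the variance.

**Why this ratio appears.** The following calculation is only motivation. Put mass $m$ of one class at the origin. Put mass $q$ of another on a high-dimensional sphere on which the Gaussian kernel equals a small number $k$. Two points of the sphere are nearly orthogonal, so the kernel between them is about $k^2$. On the sphere $\hat p\approx mk$ and $\hat U_a\approx qk/m$, while $\rho\approx m^2$. The radius cancels in $\rho\hat U_a/\hat p\approx q$, which is the misclassified mass. No other power of $\hat p$ gives this cancellation.

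## 3 Algorithmic Description of the Rejection Rule

As in [1], we allow covariate shift, so the test distribution has the same law of $Y$ given $X$. Let $w(x)$ be an upper bound on the density of the test covariates with respect to the training covariates. Without shift, $w\equiv1$.

> **Algorithm 1: Rejection with the worst-case score**
>
> **Input:** training set, point $x$, bandwidth $h$, level $\alpha$.
>
> 1. Compute once $G_N=\sum_{i,j\le N}K_h(X_i-X_j)$.
> 2. Compute $\hat p(x)$, $\hat g(x)$ and $\hat U_a(x)$ from the full kernel sums.
> 3. Set $\hat\rho(x)=\dfrac{G_N+2N\hat p(x)+1}{N(N+1)}$ and evaluate (1) with $\rho=\hat\rho(x)$.
> 4. Output $\hat g(x)$ if $\hat U_a(x)\le1/2$ and $30\,w(x)\hat T(x)\le\alpha$. Otherwise reject.

The rule uses no smoothness constant and no calibration sample. The sums cannot be truncated to nearest neighbors; see Section 6.2.

## 4 Worst-Case Optimality of Classification with a Reject Option

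The proofs are in the Supplementary Material (SM). We begin with the upper bound.

**Theorem 4.1.** *Let Assumption 2.1 hold. For every distribution, every $h_0>0$, $\rho\ge\rho(h_0)$, $0\le u<1$ and $s>0$,*

$$\mathbb P\Big(\bigcup_{0<h\le h_0}\mathcal E_h(u,s)\Big)\le\frac1{(1-u)^2}\min\left\{\frac{2\rho u}{s}+\frac{\rho}{Ns^2},\ \frac{8\rho u}{s}+\frac5{Ns}\right\}\le\frac{8\,T_\rho(u,s)}{(1-u)^2}.$$

*For the single event $\mathcal E_{h_0}(u,s)$, the term $2\rho u/s$ may be replaced by $\rho u/s$.*

The union is inside the probability. The bandwidth may therefore be cross-validated on the training data, or chosen separately for each test point. Taking $\rho=1+1/N$ and $h_0\to\infty$ covers all bandwidths.

For the converse, fix the Gaussian kernel $K(z)=e^{-\|z\|^2/2}$ and a bandwidth $h$. Let $W_\rho(u,s)$ be the supremum of $\mathbb P(\mathcal E_h(u,s))$ over distributions with $\rho(h)\le\rho$.

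**Theorem 4.2.** *Suppose that*

$$d\ge2\log^2N,\qquad \tfrac2N\le\rho\le1,\qquad 0<u\le\tfrac12,\qquad \tfrac1N\le s\le\tfrac1{32}\sqrt\rho.\tag{2}$$

*Then*

$$10^{-4}\min\{1,T_\rho(u,s)\}\le W_\rho(u,s)\le32\min\{1,T_\rho(u,s)\}.$$

*If moreover $u$ and $\rho u/s$ tend to zero, while $Nus$, $N\rho$ and $d/\log^2N$ tend to infinity, then*

$$W_\rho(u,s)=(1+o(1))\,\frac{\rho u}{s}.$$

In this last regime the rescaled NUQ ratio is the worst-case error probability with constant one. The upper limit on $s$ is natural, because Cauchy–Schwarz gives $\mathbb E\hat p(x)\le\sqrt{\rho(h)}$ for all $x$.

The floor in (1) cannot be removed. Taking $s=1/N$ and $u\to0$ shows that no positive threshold on the uncorrected ratio $\hat\sigma^2/\hat p$ brings the worst-case error below $10^{-4}$.

At a fixed bandwidth, all pairs $(u,s)$ can be used at once.

**Theorem 4.3.** *Let Assumption 2.1 hold and let $h$ be fixed. Compute $\hat T$ either with a constant $\rho\ge\rho(h)$ or with $\rho=\hat\rho(X)$. For every distribution,*

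$$\mathbb E\left[\frac{\mathbb 1\{\hat g(X)\ne Y,\ \hat U_a(X)\le1/2\}}{\hat T(X)}\right]\le30 .$$

*Hence Algorithm 1 outputs a wrong label with probability at most $\alpha$ under the test distribution.*

The second claim follows from the first by a change of measure, since $w\le\alpha/(30\hat T)$ at accepted points.

Call a rule *monotone* if it accepts when $(\hat U_a,\hat p)$ lies in a fixed set $\mathcal A$ that is closed under decreasing the first coordinate and increasing the second.

**Corollary 4.4.** *For the Gaussian kernel, suppose that a monotone rule outputs a wrong label with probability at most $\alpha<10^{-4}$ under every distribution with $\rho(h)\le\rho$. Then $T_\rho(u,s)\le10^4\alpha$ for every $(u,s)\in\mathcal A$ satisfying (2).*

Indeed, such a rule errs on all of $\mathcal E_h(u,s)$, so Theorem 4.2 applies. By Theorem 4.3, the rule $\{u\le1/2,\ T_\rho\le\alpha/30\}$ has level $\alpha$. In the range (2) it is thus the largest valid monotone rule, up to a constant factor in $\alpha$.

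Finally, we identify the kernels for which this happens.

**Theorem 4.5.** *Let $K(z)=\psi(\|z\|^2)$, where $\psi\colon[0,\infty)\to[0,1]$ is continuous and nonincreasing with $\psi(0)=1$. The following are equivalent.*

*(a) There is $C$ such that $\mathbb P(\mathcal E_1(u,s))\le C\,T_{\rho(1)}(u,s)$ for all $d$ and $N$, all distributions, and all $0\le u\le1/2$, $s>0$.*

*(b) There is $\Lambda$ such that $\psi\big(\tfrac{t_0+t_1}2\big)^2\le\Lambda\,\psi(t_0)\psi(t_1)$ for all $t_0,t_1\ge0$.*

*Under (b), the inequalities of Theorems 4.1 and 4.3 hold with constants depending only on $\Lambda$.*

So the guarantee fails for compactly supported profiles, such as Epanechnikov's, and for $\exp(-\|z\|^\gamma)$ with $\gamma>2$.

## 5 Related Work

The reject option goes back to Chow [2]. The closest work is [1], which introduced the score and proved pointwise consistency of a rejection rule under smoothness. Murali, Rojas and Baumann [3] give finite-sample intervals for the same estimator, assuming a known Lipschitz constant or margin. Iversen, Duan and Hagelskjær [4] use Wilson intervals and require the class probability to be nearly constant at the scale of the bandwidth. These statements are pointwise, and they control the bias by assumption. Ours average over the test point and need no such assumption.

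Distribution-free analysis of local averaging usually rests on covering lemmas whose constants grow exponentially with $d$ [5]. For maximal averages over balls this growth is unavoidable, since Aldaz [6] showed that the best constant is the strict kissing number. Theorem 4.1 avoids it by bringing in the density. Our extremal distribution is an instance of hubness [7].

Conformal methods calibrate an arbitrary score on labeled examples, including for rejection [8] and under covariate shift [9]. We borrow their exchangeability argument and their likelihood-ratio weighting. The quantity in Theorem 4.3, divided by 30, is an e-value in the sense of [10]. Here its normalization is known in advance, because of a geometric inequality.

That inequality, Lemma A.2, uses the nonnegativity of the average inner product, as in Rankin's bound [11]. It handles varying bandwidths by the linearization of Kolmogorov, Seliverstov and Plessner [12, Ch. XIII]. At a single bandwidth its first half is the usual Cauchy–Schwarz inequality for kernels. To our knowledge, the version without diagonal terms and the uniformity in the bandwidth are new. The proof of Theorem 4.5 uses a known stability property of midpoint convexity [13] and an approximation similar to that of [14]. We prove both in the form needed.

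## 6 Examples

Both examples are analytic. They use the Gaussian kernel with $h=1$ and two equally likely classes. One class sits at the origin, and the other is uniform on the sphere where $K=k$.

### 6.1 Does Total Uncertainty Bound the Risk?

Take $d=2048$, $N=10^6$ and $k=0.01$, and consider a test point on the sphere. By (7) in SM, the kernel sum of its own class has mean and variance at most $51.1$. By Chebyshev's inequality, with probability at least $0.99$ this sum is at most $150$ and the sum of the other class is at least $4900$. Then $\hat U_a\le0.03$ and $\hat U_e\le0.004$, so

$$\mathbb P\big(\hat g(X)\ne Y,\ \hat U_t(X)\le0.034\big)\ge0.495 .$$

In contrast, $\rho(1)\approx0.255$, and the mean values of the two sums give $\hat T\approx0.51$.

### 6.2 Truncation to Nearest Neighbors

The implementation in [1] keeps only the $L$ nearest neighbors. Take $k=1/2$ and $L\le N/4$. A random point of the sphere is as close as the origin to a test point on the sphere with probability at most $e^{-d/8}$. So, with probability at least $1-Ne^{-d/8}-4/N$, all $L$ neighbors lie at the origin.

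The truncated values are then $\hat U_a=0$ and $N\hat p=L/2$, which give a score of at most $2/L$. The error probability is nevertheless close to $1/2$. The guarantee depends on the many small terms that truncation discards.

## 7 Conclusions

The ratio of label variance to kernel density has a justification that needs neither smoothness nor asymptotic normality. With the correction (1), it is the worst-case probability of a confident error.

Our bounds concern the joint event of accepting and erring, and they require an embedding fixed independently of the sample. They are informative only when $N\hat p$ is large, which Theorem 4.2 shows to be unavoidable. With a data-dependent bandwidth we cover fixed thresholds $(u,s)$, and we do not know whether Theorem 4.3 extends to that case. The nonasymptotic constants have not been optimized.

## References

[1] N. Kotelevskii et al. Nonparametric uncertainty quantification for single deterministic neural network. *NeurIPS*, 2022. arXiv:2202.03101.

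[2] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inform. Theory* 16, 1970.

[3] S. Murali, C. R. Rojas, D. Baumann. Computationally lightweight classifiers with frequentist bounds on predictions. *AISTATS*, 2026. arXiv:2603.22128.

[4] T. M. Iversen, Z. Duan, F. Hagelskjær. Estimation of confidence bounds in binary classification using Wilson score kernel density estimation. arXiv:2602.20947.

[5] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] J. M. Aldaz. Kissing numbers and the centered maximal operator. arXiv:1811.10478.

[7] M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR* 11, 2010.

[8] J. Hallberg Szabadváry et al. Classification with reject option: distribution-free error guarantees via conformal prediction. arXiv:2506.21802.

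[9] R. J. Tibshirani, R. F. Barber, E. J. Candès, A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.

[10] V. Vovk. Conformal e-prediction. arXiv:2001.05989.

[11] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2, 1955.

[12] A. Zygmund. *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[13] C. T. Ng, K. Nikodem. On approximately convex functions. *Proc. Amer. Math. Soc.* 118, 1993.

[14] E. Abakumov, E. Doubtsov. Moduli of holomorphic functions and logarithmically convex radial weights. *Bull. London Math. Soc.* 47, 2015.

---

# Supplementary Material

## A Upper Bounds

We prove a deterministic statement. Take any $n=N+1$ labeled points $(x_i,y_i)$, and classify each from the other $N$. Write $\hat p_i$, $\hat U_i$ and $\hat T_i$ for the resulting values of $\hat p$, $\hat U_a$ and $\hat T$. Put

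$$G=\sum_{i,j=1}^nK_{h_0}(x_i-x_j).$$

**Theorem A.1.** *Let Assumption 2.1 hold.*

*(a) Put $v=u/(1-u)$ and $a_*=(1-u)Ns$. The number of points that, at some bandwidth $h_i\le h_0$, are misclassified with $\hat U_i\le u$ and $\hat p_i\ge s$ is at most*

$$\min\left\{G\Big(\frac{2v}{a_*}+\frac1{a_*^2}\Big),\ \frac{8vG+5n}{a_*}\right\}.$$

*If only $h_0$ is allowed, $2v$ may be replaced by $v$.*

*(b) At bandwidth $h_0$ and for any $\rho>0$, the sum of $1/\hat T_i$ over misclassified points with $\hat U_i\le1/2$ is at most $20G/(N\rho)+10n$.*

Theorems 4.1 and 4.3 follow by applying this to the training points together with the test point. By exchangeability, the expected contribution of the test point is $1/n$ times the expected total. It remains to substitute $\mathbb EG=nN\rho(h_0)$, or $G=nN\hat\rho(X)$ for the data-driven score. The latter identity also shows that $\hat\rho(X)$ is symmetric in the $n$ points. The union over $h$ is a projection of a Borel set, so it is universally measurable.

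*Proof of Theorem A.1.* Fix a class $c$ and let $Z$ be the family of points with label $c$. Let $E$ be any set of indices wrongly assigned to $c$, with index $i$ using bandwidth $h_i\le h_0$. For weights $\gamma_i\ge0$ define

$$a_i=\sum_{z\in Z}K_{h_i}(x_i-z),\qquad G_Z=\sum_{z,z'\in Z}K_{h_0}(z-z'),\qquad B=\sum_{\substack{i,j\in E\\ i\ne j}}\gamma_i\gamma_jK_{\max\{h_i,h_j\}}(x_i-x_j).\tag{3}$$

Lemma A.2 below gives

$$\sum_{i\in E}\gamma_ia_i\le\sqrt{G_Z\Big(B+\sum_{i\in E}\gamma_i^2\Big)},\tag{4}$$

$$\sum_{i\in E}\gamma_ia_i\le2\sqrt{G_ZB}+\tfrac52|Z|\max_{i\in E}\gamma_i.\tag{5}$$

No point of $E$ has label $c$. Therefore $a_i=N\hat p_i(1-\hat U_i)$, and

$$b_i:=N\hat p_i\hat U_i\ge\sum_{j\in E\setminus\{i\}}K_{h_i}(x_i-x_j).$$

This yields two bounds on $B$:

- If all $\gamma_i=1$, then $B\le2\sum b_i$, because $K_{\max\{h_i,h_j\}}\le K_{h_i}+K_{h_j}$.
- If all $h_i=h_0$, then $B\le\sum\gamma_i^2b_i$, because $2\gamma_i\gamma_j\le\gamma_i^2+\gamma_j^2$.

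Over all classes, the values $G_Z$ sum to at most $G$ and the values $|Z|$ sum to $n$. We also use that $y\le\sqrt{c_1y}+c_2$ implies $y\le c_1+2c_2$.

**Part (a).** Choose one suitable $h_i$ for each point being counted, and let $E$ consist of those assigned to $c$. Take $\gamma_i=1$ and $\Sigma=\sum_Ea_i$. Since $b_i\le va_i$ and $a_i\ge a_*$, we have $B\le2v\Sigma$ and $|E|\le\Sigma/a_*$. Inequalities (4) and (5) give, respectively,

$$\Sigma\le G_Z(2v+1/a_*),\qquad \Sigma\le8vG_Z+5|Z|.$$

Divide by $a_*$ and sum over $c$. At a single bandwidth, use $B\le v\Sigma$ instead.

**Part (b).** Take $\gamma_i=1/(a_i\hat T_i)$, so that $V:=\sum_E\gamma_ia_i=\sum_E1/\hat T_i$. Here $N\hat p_i\le2a_i$. Split the relevant points assigned to $c$ into two sets, and let $E$ be each in turn.

On the set where $\hat p_i\ge\rho$,

$$\hat T_i=\frac{N\rho\,(b_i+1)}{(N\hat p_i)^2}\ge\frac{N\rho\,(b_i+1)}{4a_i^2}.$$

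Hence $B+\sum\gamma_i^2\le4V/(N\rho)$, and (4) gives $V\le4G_Z/(N\rho)$.

On the set where $\hat p_i<\rho$,

$$\hat T_i\ge\frac{N\rho\,b_i}{4a_i^2}+\frac1{2a_i}.$$

Hence $B\le4V/(N\rho)$ and $\gamma_i\le2$, and (5) gives $V\le16G_Z/(N\rho)+10|Z|$. Add the two bounds and sum over $c$. ∎

**Lemma A.2.** *Let Assumption 2.1 hold. For any finite families of points $(x_i)_{i\in E}$ and $Z$, bandwidths $0<h_i\le h_0$ and weights $\gamma_i\ge0$, the quantities (3) satisfy (4) and (5).*

*Proof.* It suffices to treat the Gaussian kernel. For a mixture, apply that case to the points $Ax_i$ and $Az$, average over $A$, and use $\mathbb E\sqrt{\xi\zeta}\le\sqrt{\mathbb E\xi\,\mathbb E\zeta}$.

Put

$$\theta_i=h_i^{-2}-h_0^{-2}\ge0,\qquad\theta_{ij}=\min\{\theta_i,\theta_j\},\qquad R_{ij}=e^{-\theta_{ij}\|x_i-x_j\|^2/2}.$$

**One center.** Fix a point $z$. Let $e_i=x_i-z$ and $k_i=k_i(z)=e^{-\theta_i\|e_i\|^2/2}$. Expanding the square in $R_{ij}$ gives

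$$R_{ij}\ge k_ik_j\,e^{\theta_{ij}\langle e_i,e_j\rangle}\ge k_ik_j\big(1+\theta_{ij}\langle e_i,e_j\rangle\big).$$

The matrix with entries

$$\theta_{ij}\langle e_i,e_j\rangle=\int_0^\infty\big\langle\mathbb 1\{t<\theta_i\}e_i,\ \mathbb 1\{t<\theta_j\}e_j\big\rangle\,dt$$

is positive semidefinite. So $(\sum_i\beta_ik_i)^2\le\sum_{i,j}\beta_i\beta_jk_ik_j(1+\theta_{ij}\langle e_i,e_j\rangle)$, and for all $\beta_i\ge0$,

$$\Big(\sum_i\beta_ik_i\Big)^2\le\sum_{i\ne j}\beta_i\beta_jR_{ij}+\sum_i\beta_i^2\min\{1,\tfrac54k_i\}.\tag{6}$$

For the diagonal terms we used $e^{-y}(1+y)\le1$ and $e^{-y/2}(1+y)\le2/\sqrt e<5/4$, with $y=\theta_i\|e_i\|^2$.

**Many centers.** Define

$$\phi_x(t)=\Big(\frac2{\pi h_0^2}\Big)^{d/4}e^{-\|t-x\|^2/h_0^2},\qquad\text{so that}\qquad\int_{\mathbb R^d}\phi_x\phi_z=K_{h_0}(x-z).$$

Write $\phi_i=\phi_{x_i}$, $F=\sum_{z\in Z}\phi_z$ and $H=\sum_{i\ne j}\gamma_i\gamma_j\phi_i\phi_jR_{ij}$. Then

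$$\int F^2=G_Z,\qquad\int H=B,\qquad k_i(z)\int\phi_i\phi_z=K_{h_i}(x_i-z).$$

For each $z$ and $t$, inequality (6) with $\beta_i=\gamma_i\phi_i(t)$ gives

$$\sum_i\gamma_i\phi_i(t)k_i(z)\le\Big(H(t)+\sum_i\gamma_i^2\phi_i(t)^2\Big)^{1/2}.$$

Multiply by $\phi_z(t)$, sum over $z$ and integrate. Cauchy–Schwarz yields (4).

**Removing the diagonal.** Now take $\beta_i=\gamma_i\phi_i(t)\,\mathbb 1\{\phi_i(t)\le\phi_z(t)\}$. Let $Q_z(t)=\sum_i\beta_ik_i(z)$ and $\bar\gamma=\max_i\gamma_i$. Since $\beta_i\le\bar\gamma\phi_z(t)$, inequality (6) gives $Q_z^2\le H+\frac54\bar\gamma\phi_zQ_z$, and so

$$Q_z\le\sqrt H+\tfrac54\bar\gamma\,\phi_z .$$

The reflection $t\mapsto x_i+z-t$ exchanges $\phi_i$ and $\phi_z$. Hence the set $\{\phi_i\le\phi_z\}$ carries at least half of $\int\phi_i\phi_z$. It follows that

$$\frac12\sum_i\gamma_ia_i\le\sum_{z\in Z}\int\phi_zQ_z\le\int F\sqrt H+\tfrac54\bar\gamma|Z|\le\sqrt{G_ZB}+\tfrac54\bar\gamma|Z|,$$

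which is (5). ∎

## B Lower Bounds

*Proof of Theorem 4.2.* Both upper bounds follow from Theorem 4.1. For the asymptotic one, its single-bandwidth form gives $W_\rho\le(1-u)^{-2}(\rho u/s)(1+1/(Nus))$.

For the lower bounds, rescale so that $h=1$ and use two labels, $0$ and $1$. Let $S_c$ be the kernel sum of class $c$ at the test point. The event $\mathcal E_1(u,s)$ occurs whenever

$$Y=1,\qquad S_0\ge Ns,\qquad S_1\le Nus.$$

In each construction, the unassigned mass has label $0$ and is uniform on a very large ball. It can only increase $S_0$, and its contribution to $\rho(1)$ is arbitrarily small. We write $\varepsilon$ for such arbitrarily small terms.

**A hub and a sphere.** Put mass $m$ with label $0$ at the origin. Put mass $q$ with label $1$ uniformly on the sphere of radius $r$, where $k=e^{-r^2/2}\in[1/N,1)$.

A coordinate $\zeta$ of a uniform unit vector satisfies $\mathbb Ee^{t\zeta}\le e^{t^2/(2d)}$, because its odd moments vanish and $\mathbb E\zeta^{2j}\le(2j-1)!!/d^j$. Thus the mean kernel value between a fixed point and a random point of the sphere is

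$$k^2M,\qquad\text{where}\qquad 1\le M=\mathbb Ee^{r^2\zeta}\le e^{r^4/(2d)}\le e^{2\log^2N/d}.\tag{7}$$

In particular $M\le e$. Given a test point on the sphere, $S_1$ has mean $Nqk^2M$. Also

$$\rho(1)\le m^2+2mqk+q^2k^2M+\varepsilon+1/N.\tag{8}$$

Choose $m=\sqrt\rho/4$, $k=2s/m$ and $q=\min\{1/2,\ \rho u/(700s)\}$. By (2), $1/N\le k\le1/4$ and $qk\le m/40$, so (8) is at most $\rho$.

The number of training points at the origin is binomial with mean $Nm\ge8$. By Chebyshev's inequality it is at least $Nm/2$ with probability at least $1/2$, and then $S_0\ge Ns$. The mean of $S_1$ is at most $(64e/700)Nus<Nus/4$, so $S_1>Nus$ with probability at most $1/4$. Therefore

$$W_\rho(u,s)\ge\frac q4=\min\Big\{\frac18,\ \frac{\rho u}{2800\,s}\Big\}.\tag{9}$$

**Unseen labels.** Let $J=\lfloor\rho/(32s\max\{s,\rho\})\rfloor$, which is at least $1$ by (2). Take $J$ points very far apart. Give each of them mass $3s$ with label $0$ and mass $1/(4N)\le s/4$ with label $1$. The total mass is less than $1$, and

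$$\rho(1)\le J(13s/4)^2+\varepsilon+1/N\le\rho.$$

The test label is $1$ with probability $J/(4N)$. Condition on this and on the test point. The number of training points with label $0$ at that point is binomial with mean $\mu=3Ns\ge3$. By Cantelli's inequality, it is below $Ns$ with probability at most $1/(1+4\mu/9)<1/2$. A training point with label $1$ lies there with probability at most $1/4$. If none does, then $S_1\le N\varepsilon\le Nus$. Therefore

$$W_\rho(u,s)\ge\frac J{16N}\ge\frac{\rho}{1024\,Ns\max\{s,\rho\}}.\tag{10}$$

One of the two terms of $T_\rho$ is at least $T_\rho/2$. So (9) and (10) give $W_\rho\ge\min\{1,T_\rho\}/5600$.

**The sharp constant.** Fix $0<\delta<1/2$. In the first construction take

$$m=(1-\delta)\sqrt\rho,\qquad k=\frac{(1+\delta)s}m,\qquad q=\frac{(1-\delta)us}{k^2}=\frac{(1-\delta)^3}{(1+\delta)^2}\cdot\frac{\rho u}s .$$

Then $1/N\le k<1$, $M\to1$, and eventually $m+q\le1$. Since $mqk\le\rho u$ and $q^2k^2\le\rho u^2$, the bound (8) is $((1-\delta)^2+o(1))\rho$, which is eventually at most $\rho$.

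At a test point on the sphere, the contribution of the origin to $S_0$ has mean $(1+\delta)Ns$, and $S_1$ has mean $(1-\delta+o(1))Nus$. Both are sums of independent variables in $[0,1]$, so their variances are at most their means. The means tend to infinity. By Chebyshev's inequality, $\mathbb P(\mathcal E_1(u,s))\ge(1-o(1))q$. Now let $\delta\to0$. ∎

## C Characterization of Kernels

*Proof of Theorem 4.5.* **(a) implies (b).** Let $t_0<t_1$ and $\bar t=(t_0+t_1)/2$. We may assume $\psi(\bar t)>0$. Put mass $3/4$ with label $0$ and mass $1/4$ with label $1$ uniformly on concentric spheres of squared radii $t_0/2$ and $t_1/2$, respectively. As $d\to\infty$, the squared distances between independent points tend in probability to $t_0$, $\bar t$ or $t_1$, according to the spheres involved.

Let $N\to\infty$ and then $d\to\infty$. The limit of $\rho(1)$ is at most $\psi(t_0)$. On the outer sphere, $S_0/N$ tends to $\frac34\psi(\bar t)$ and $S_1/N$ tends to the smaller value $\frac14\psi(t_1)$. Take

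$$s=\frac{\psi(\bar t)}2,\qquad u=\frac{\psi(t_1)}{3\psi(\bar t)}+\delta,\qquad0<\delta\le\frac16 .$$

In the limit the whole outer sphere is confidently misclassified, so (a) gives $1/4\le C\psi(t_0)u/s$. Letting $\delta\to0$ yields (b) with $\Lambda=\max\{1,8C/3\}$.

**(b) implies the remaining claims.** We show that on every finite set $\mathcal T\subset[0,\infty)$, the function $\psi$ is comparable to a positive combination of functions $e^{-\lambda t}$ with $\lambda\ge0$, within factors depending only on $\Lambda$. We may assume that $\mathcal T$ contains $0$ and another point. After normalization at $0$, such a combination is the profile of a Gaussian mixture.

Each instance of Lemma A.2 involves finitely many kernel values. So the lemma will hold for $K$ with both right-hand sides multiplied by a constant depending on $\Lambda$. The proof of Theorem A.1 then applies with only the constants changed.

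First, (b) with $t_0=0$ shows that $\psi(t)>0$ implies $\psi(2t)>0$. Hence $f=\log\psi$ is finite everywhere. On any compact interval, let $D$ be the maximum excess of $f$ over its chord. A maximizer is the midpoint of the nearer endpoint and another point of the interval. Thus (b) gives $D\le D/2+\frac12\log\Lambda$, that is, $D\le\log\Lambda$.

Let $g$ be the lower convex hull of the points $(t,f(t))$, $t\in\mathcal T$. It is piecewise linear and nonincreasing on $[0,\max\mathcal T]$, and $f-\log\Lambda\le g\le f$ on $\mathcal T$.

For each line $\ell$ carrying a piece of $g$, the set $\{g-\ell\le1\}$ is a closed interval. These intervals cover $[0,\max\mathcal T]$. Choose a minimal subcover $I_1,\dots,I_p$, ordered from left to right, with lines $\ell_1,\dots,\ell_p$. By minimality, intervals whose indices differ by at least two are disjoint. We claim that

$$g(t)-\ell_k(t)\ge\frac{|k-j|-3}2\qquad\text{for }t\in I_j.\tag{11}$$

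This is trivial if $|k-j|\le3$. Suppose $k\ge j+4$; the case $k\le j-4$ is symmetric. The function $g-\ell_k$ is nonnegative, and it is nonincreasing to the left of $I_k$. The intervals $I_i$ with $i=j+2,j+4,\ldots$ and $i\le k-2$ are disjoint and lie between $t$ and $I_k$. There are at least $(k-j-3)/2$ of them.

Within each such $I_i$, the function $g-\ell_i$ falls from $1$ at the left endpoint to $0$ at a point of contact. The slope of $\ell_k$ is at least that of $\ell_i$, so $g-\ell_k$ falls by at least $1$ over the same stretch. This proves (11).

Consequently,

$$e^{g(t)-1}\le\sum_{k=1}^pe^{\ell_k(t)}\le e^{g(t)}\sum_{l\in\mathbb Z}e^{-(|l|-3)/2}\le19\,e^{g(t)} .$$

All the lines have nonpositive slope, so $\sum_ke^{\ell_k}$ is the required combination. ∎
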